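# Shifting Regret, Long-Term Memory, and Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of the entries of an $n\times n$ matrix in environments that keep returning to a few states. The comparator has $s$ segments, each following one of $m$ unknown cuts, rankings, or matrices of small max-norm. With unlimited computation, the regret against cuts is $\tilde O(\sqrt{T(mn+s)})$, while matrix mirror descent gives $\tilde O(\sqrt{Tns})$. We give a deterministic polynomial-time forecaster with regret $\tilde O(\sqrt{Tn\min\{s,m\sqrt s\}})$ for $s\le n^2$, against any adversary. Under the hypergraphic planted clique conjecture, no polynomial-time forecaster improves this by a factor $n^\varepsilon$, for any $2\le m\le s\le n^2$ and any polynomial horizon $T\ge n^2s$.

## 1. Introduction

Shifting bounds charge a forecaster for every movement of the comparator, even when it moves back to a predictor that has already been learned. This is wasteful in environments with recurring regimes. A forecaster with *long-term memory* should pay once for each regime, and little for each return.

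For a finite set of experts this is achieved by mixing past posteriors (Bousquet & Warmuth, 2002), which Cesa-Bianchi et al. (2012) analyzed together with fixed share. György & Szepesvári (2016) placed such updates in a general framework, twisted mirror descent, and carried fixed share over to the matrix prediction problems of Hazan et al. (2012): max-cut, gambling and collaborative filtering. They did not treat long-term memory for matrices.

In these problems, efficiency costs at most logarithmic factors for static regret (Hazan et al., 2012; Christiano, 2014) and for switching regret. Memory has not been understood in the same way. Consider a comparator with $s$ segments, each using one of $m$ cuts. Exponential weights over all such sequences has regret $\tilde O(\sqrt{T(mn+s)})$, but takes exponential time. Twisted mirror descent, suitably tuned, gives $\tilde O(\sqrt{Tns})$. The kernel method of Herbster et al. (2020), applied to the $n^2$ entries, gives $\tilde O(\sqrt{Tm(n^2+s)})$. To our knowledge these are the best efficient bounds. For two cuts and $n$ switches, both are $n\sqrt T$, whereas the minimax rate is about $\sqrt{nT}$.

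In this paper we show that, for $s\le n^2$, the polynomial-time rate is
$$\sqrt{Tn\,\min\{s,\;m\sqrt s\}}.$$
In the example above this is $n^{3/4}\sqrt T$. The upper bound (Corollary 6) is unconditional and holds up to logarithmic factors. It allows adaptive adversaries, all matrices of small max-norm, and gradually drifting mixtures. The lower bound (Theorem 8) assumes that hypergraphic planted clique is hard, and holds up to a factor $n^\varepsilon$ when $T\ge n^2s$. Thus, in this range, an efficient forecaster gains polynomially from memory only if there are fewer than about $\sqrt s$ regimes, and even two regimes open a polynomial gap to the minimax rate.

The closest hardness result is that of Assos et al. (2026). Under the same conjecture they separate efficient from inefficient long-term memory for exp-concave losses, leaving the efficient rate open. For Lipschitz convex losses there is no separation in their setting. A square-root law in the number of layers is also known for stochastic multi-layer block models (Lei et al., 2024), where the layers are known and the data are independent.

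Our algorithm borrows two ideas from the refutation of XOR formulas: squaring away one variable (Coja-Oghlan et al., 2007; Barak & Moitra, 2016), and treating heavy indices separately (Abascal et al., 2021). Those arguments need random signs on a fixed hypergraph. We replace the randomness by defensive forecasting (Vovk et al., 2005), with the matrix potential of Foster et al. (2018). The main new step is to build the defensive tests from the iterates of a second learner, which runs mirror descent on $n^2\times n^2$ matrices, so that its local norms stay small.

## 2. Preliminaries

For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|$ is the operator norm, $\|A\|_F$ is the Frobenius norm, and
$$\widehat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad A\vee B=A\otimes B+B\otimes A .$$
Polynomial time means polynomial in $n$ and $T$. We count real arithmetic operations, and treat matrix functions, Bregman projections and sampling from explicit one-dimensional densities as exact polynomial-time primitives.

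In round $t=1,\dots,T$ the environment announces an entry $(i_t,j_t)\in[n]^2$, which we identify with $E_t=e_{i_t}e_{j_t}^\top$. The forecaster predicts $p_t\in[-1,1]$, and then a convex 1-Lipschitz loss $\ell_t:[-1,1]\to\mathbb R$ is revealed.

Let $\mathcal U_\gamma$ be the set of $U\in[-1,1]^{n\times n}$ of max-norm at most $\gamma$. This means that $U(i,j)=\gamma\langle u_i,v_j\rangle$ for some vectors of Euclidean norm at most one. Since $\mathcal U_{\sqrt n}=[-1,1]^{n\times n}$, we take $1\le\gamma\le\sqrt n$.

For $1\le s\le T$, a *$(\gamma,m,s)$-comparator* consists of a pool $U_1,\dots,U_m\in\mathcal U_\gamma$ and probability vectors $\alpha_1,\dots,\alpha_T\in\mathbb R^m$ such that
$$1+\tfrac12\sum_{t<T}\|\alpha_{t+1}-\alpha_t\|_1\le s .$$
It predicts $w_t=\sum_c\alpha_{t,c}\langle U_c,E_t\rangle$. A sequence that switches within the pool and has at most $s$ segments is a special case. The regret is $\mathcal R=\sum_t(\ell_t(p_t)-\ell_t(w_t))$.

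Our forecaster computes a number $q_t\in\mathbb R$ and predicts its projection $p_t$ onto $[-1,1]$. As in Cutkosky & Orabona (2018), clipping is free if the gradient is adjusted. Let $f_t\in[-1,1]$ be a subgradient of $\ell_t$ at $p_t$. Put $g_t=-f_t$ if $f_t(q_t-p_t)\ge0$, and $g_t=0$ otherwise. In the first case $f_t(p_t-w_t)\le g_t(w_t-q_t)$. In the second case $p_t=\pm1$ and $f_tp_t<0$, so $f_t(p_t-w_t)\le0$. Hence
$$\mathcal R\le\sum_t g_t(w_t-q_t),\qquad |g_t|\le1. \tag{1}$$
A quantity indexed by $t$ is *predictable* if it is determined by $E_1,g_1,\dots,E_{t-1},g_{t-1},E_t$.

We need the local-norm bound for matrix mirror descent. Let $\mathcal K$ be the set of positive semidefinite $d\times d$ matrices with diagonal entries at most one, and let $D(X,Y)=\operatorname{tr}(X\log X-X\log Y-X+Y)$.

**Lemma 1.** *Let $X_1=I$ and $X_{k+1}=\operatorname{argmin}_{X\in\mathcal K}[D(X,X_k)-\eta\langle C_k,X\rangle]$, where the $C_k$ are symmetric. If $\eta\|C_k\|\le1$ for all $k$, then for every $X\in\mathcal K$,*
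$$\sum_k\langle C_k,X-X_k\rangle\le\frac{d(1+\ln d)}{\eta}+\eta\sum_k\|X_k^{1/2}C_k\|_F^2 .$$

This follows by summing Lemmas 1 and 9 of György & Szepesvári (2016) and using $D(X,I)\le d\ln d+d$.

## 3. Mirror descent on the tensor square

Let $S$ be the sum of $g_tE_t$ over an interval on which the comparator uses a single, unknown member of the pool. For any $\rho>0$, its gain in (1) is at most $\frac1{4\rho}+\rho\sum_c\langle U_c,S\rangle^2$. Now $\langle U,S\rangle^2=\langle U\otimes U,S\otimes S\rangle$, and the matrices $U_c\otimes U_c$ do not depend on the interval. A static learner on the tensor square can therefore compete with them.

The regret of this learner is small enough if the $g_t$ resemble random signs. We first show that a forecaster can enforce such resemblance. Fix $\Lambda=7\ln(3nT)$. A *test* consists of a number $v>0$ and predictable $d_1\times d_2$ matrices $A_1,\dots,A_T$. Its *size* is $d_1+d_2$. It *fails* if
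$$\Big\|\sum_tA_tA_t^\top\Big\|\le v,\qquad\Big\|\sum_tA_t^\top A_t\Big\|\le v,\qquad\text{and}\qquad\Big\|\sum_tg_tA_t\Big\|^2>2v\Lambda .$$
For column vectors, the first two conditions hold whenever $\sum_t\|A_t\|^2\le v$.

**Lemma 2.** *For any family of tests of total size $d_0$, there are predictable numbers $q''_t$, computable from the test matrices in time polynomial in $d_0$ and $T$, such that on every sequence*
$$\sum_tg_tq''_t\ge\mathbf 1\{\text{some test fails}\}-d_0e^{-\Lambda}.$$

*Proof.* For each test put $\theta=\sqrt{2\Lambda/v}$, and define
$$V_t=e^{-\Lambda}\sum_{\text{tests}}\operatorname{tr}\exp\Big(\sum_{\tau\le t}\big(\theta g_\tau\widehat A_\tau-\tfrac12\theta^2\widehat A_\tau^2\big)\Big).$$
Viewed as a function of $g_t$, $V_t$ is convex. For symmetric $H,A$ and a random sign $\epsilon$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+\epsilon A}\le\operatorname{tr}e^{H+A^2/2}$ (Tropp, 2012). Thus $\frac12(V_t(1)+V_t(-1))\le V_{t-1}$.

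With $q''_t=\frac12(V_t(1)-V_t(-1))$, convexity yields $V_t\le V_{t-1}+g_tq''_t$. We have $V_0=d_0e^{-\Lambda}$ and $V_T\ge0$. If a test fails, the largest eigenvalue of its exponent is at least $\theta\sqrt{2v\Lambda}-\theta^2v/2=\Lambda$, so $V_T\ge1$. ∎

We now define the algorithm for given $\gamma,m,s$. We may assume $T\ge\max\{m,n\sqrt s\}$, since otherwise the bound below follows from $\mathcal R\le2T$. Let $L_0$ be the power of two in $[T/s,2T/s)$, and let $\Delta=\lceil T/(n\sqrt s)\rceil$. Then
$$\Delta\le\frac{2T}{n\sqrt s},\qquad\frac{L_0}{\Delta}\le\frac{2n}{\sqrt s}. \tag{2}$$

For each *level* $L\in\{1,2,4,\dots,L_0\}$, cut $[T]$ into consecutive *blocks* of length $L$, the last possibly shorter. There are at most $\Lambda$ levels, and level $L$ has at most $2T/L$ blocks. The blocks of level $L_0$ are called *periods*.

Within each period, cut the visits to each row into consecutive *runs* of $\Delta$ visits, and do the same for each column. A round is *light* if it lies in the first run of both its row and its column. It is *row-heavy* if it is not in the first run of its row. The remaining rounds are *column-heavy*. This classification is predictable.

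For a block $B$, let $S_B$ be the sum of $g_\tau E_\tau$ over the light rounds $\tau\in B$, and let $S_{B,t}$ be the same sum restricted to $\tau<t$. Define
$$F_B=\sum_{t\in B\text{ light}}g_t\,(E_t\vee S_{B,t})=S_B\otimes S_B-\sum_{t\in B\text{ light}}g_t^2\,E_t\otimes E_t. \tag{3}$$

Each level runs its own copy of the method of Lemma 1, with $d=2n^2$, making one update per block with gain matrix $\widehat F_B$. Let $X_B$ be the iterate at the start of $B$, and let $H_B$ be its upper right $n^2\times n^2$ submatrix. Let $\Phi_B(E,S)$ be the matrix $X_B^{1/2}\,\widehat{E\vee S}$, read as a column vector. It is linear in $S$.

We use the following tests. In each, $A_\tau=0$ in the rounds not mentioned, and $L$ is the level of $B$.

- **(T1)** For each block $B$: $A_\tau=E_\tau$ for light $\tau\in B$, with $v=\Delta$.
- **(T2)** For each block $B$, each $t\in B$ and each of the $n^2$ entries $E$: $A_\tau=\Phi_B(E,E_\tau)$ for light $\tau\in B$ with $\tau<t$, with $v=8L$.
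- **(T3)** For each block $B$: $A_\tau=\Phi_B(E_\tau,S_{B,\tau})$ for light $\tau\in B$, with $v=16L^2\Lambda$.
- **(T4)** For each level, give every row-heavy round $\tau$ two labels. The label $\pi_\tau$ is the pair formed by the block and the row run containing $\tau$. The label $\chi_\tau$ is $(j_\tau,\lceil k/\Delta\rceil)$, where $\tau$ is the $k$th visit to column $j_\tau$ in the whole game. Number the labels of each kind in order of appearance, and take $A_\tau=e_{\pi_\tau}e_{\chi_\tau}^\top\in\mathbb R^{T\times T}$, with $v=\Delta$. Add the corresponding test for column-heavy rounds, with rows and columns exchanged.

There are at most $2T$ levels, each with at most $5n^2T$ tests of size at most $5n^4T$. Hence
$$d_0\le50n^6T^3,\qquad 9nT^2d_0e^{-\Lambda}\le1. \tag{4}$$

---

**Algorithm 1** Matrix prediction with long-term memory.

1. Set $\eta=\dfrac1{3\Delta\Lambda}$, $\;Q=T+\dfrac{28\gamma^2\Lambda^2nT}{\sqrt s}$, and $\rho=\sqrt{\dfrac s{2mQ}}$.
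2. At time $t=1,\dots,T$:
   - If $t$ is light, set $q'_t=\rho m\gamma^2\sum_{B\ni t}\langle H_B,E_t\vee S_{B,t}\rangle$, with one term per level. Otherwise set $q'_t=0$.
   - Compute $q''_t$ from Lemma 2 for the tests (T1)–(T4).
   - Predict the projection of $q_t=q'_t+9nT^2q''_t$ onto $[-1,1]$, and obtain $g_t$.
   - For every block $B$ ending at $t$, update its level with $\widehat F_B$ and step size $\eta$.

---

### 3.1. Shifting regret

**Theorem 3.** *Algorithm 1 is deterministic and runs in polynomial time. On every sequence, its regret against every $(\gamma,m,s)$-comparator satisfies*
$$\mathcal R\le13\gamma\Lambda^2\sqrt{Tmn\sqrt s}+2\Lambda\sqrt{Tms}.$$

We first expand the comparator over the levels. Write $\alpha_B$ for the value of $\alpha_t$ in the first round of $B$. Set $\beta_B=\alpha_B$ if $B$ is a period. Otherwise set $\beta_B=\alpha_B-\alpha_{B'}$, where $B'$ is the block of the next level containing $B$. Then $\alpha_t=\sum_{B\ni t}\beta_B$, and on each level
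$$\sum_B\|\beta_B\|_2^2\le\sum_B\|\beta_B\|_1\le2s. \tag{5}$$
The first inequality holds because $\|\beta_B\|_\infty\le1$. For the second, there are at most $2s$ periods, and on a lower level the nonzero $\beta_B$ are increments of $\alpha$ over disjoint intervals.

The next two lemmas treat the light and the heavy rounds of a fixed level.

**Lemma 4.** *If no test fails, then on every level and for every $U\in\mathcal U_\gamma$,*
$$\sum_B\langle U,S_B\rangle^2\le Q+\gamma^2\sum_B\langle H_B,F_B\rangle .$$

*Proof.* Each row and each column has at most $\Delta$ light rounds in $B$. The variance conditions of (T1) therefore hold, and $\|S_B\|^2\le2\Delta\Lambda$. The last sum in (3) is a nonnegative matrix with row and column sums at most $\Delta$, so its norm is at most $\Delta$. Hence $\|\widehat F_B\|\le3\Delta\Lambda=1/\eta$.

Next we bound the local norm. For entries $E,E'$, the number $\|X_B^{1/2}\widehat{E\otimes E'}\|_F^2$ is a sum of two diagonal entries of $X_B$. Thus $\|\Phi_B(E,E')\|^2\le8$, and (T2) gives
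$$\|\Phi_B(E,S_{B,t})\|^2\le16L\Lambda\qquad\text{for all entries }E\text{ and all }t\in B .$$
In particular this holds for $E=E_t$, however the environment selects it. So the variance conditions of (T3) hold. By (3), that test gives
$$\|X_B^{1/2}\widehat F_B\|_F^2\le32L^2\Lambda^2 .$$

Write $U(i,j)=\gamma\langle u_i,v_j\rangle$, and let $X$ be the Gram matrix of the $2n^2$ vectors $u_i\otimes u_{i'}$ and $v_j\otimes v_{j'}$. Then $X\in\mathcal K$, and its upper right submatrix is $\gamma^{-2}U\otimes U$. Lemma 1 and (2) give
$$2\sum_B\langle F_B,\gamma^{-2}U\otimes U-H_B\rangle\le 6n^2\Delta\Lambda^2+\frac{64TL\Lambda}{3\Delta}\le(12\Lambda^2+43\Lambda)\frac{nT}{\sqrt s}.$$
Finally, (3) and $|\langle U,E_t\rangle|\le1$ imply $\sum_B\langle U,S_B\rangle^2\le T+\sum_B\langle U\otimes U,F_B\rangle$. Combining the last two inequalities proves the claim. ∎

The local norm is essential here. With $d\|F_B\|^2$ in its place, as in the prox-lemma, the argument would not improve on $\sqrt{Tns}$.

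**Lemma 5.** *If no test fails, then on every level*
$$\sum_B\ \sum_{t\in B\text{ row-heavy}}g_t\sum_c\beta_{B,c}\langle U_c,E_t\rangle\le\gamma\sqrt{32\Lambda Tmn\sqrt s}.$$
*The same bound holds for the column-heavy rounds.*

*Proof.* Each label in (T4) is carried by at most $\Delta$ rounds. Hence $Z=\sum_tg_tA_t$ satisfies $\|Z\|^2\le2\Delta\Lambda$.

Write $U_c(i,j)=\gamma\langle u^c_i,v^c_j\rangle$. To a label $\pi$ with block $B$ and row $i$, attach the concatenated vector $\tilde u_\pi=(\beta_{B,c}u_i^c)_{c\le m}$. To a label $\chi$ with column $j$, attach $\tilde v_\chi=(v_j^c)_{c\le m}$. The sum in the lemma equals
$$\gamma\sum_{\pi,\chi}Z(\pi,\chi)\langle\tilde u_\pi,\tilde v_\chi\rangle\le\gamma\|Z\|\Big(\sum_\pi\|\tilde u_\pi\|^2\Big)^{1/2}\Big(\sum_\chi\|\tilde v_\chi\|^2\Big)^{1/2}.$$

Every run other than the first of its row follows a full run. A period therefore has at most $L_0/\Delta$ such runs, and (2) and (5) give $\sum_\pi\|\tilde u_\pi\|^2\le4n\sqrt s$. There are at most $n+T/\Delta\le2n\sqrt s$ labels $\chi$, so $\sum_\chi\|\tilde v_\chi\|^2\le2mn\sqrt s$. The bound on $\Delta$ in (2) finishes the proof. The column-heavy case is symmetric. ∎

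*Proof of Theorem 3.* By (1), Lemma 2 and (4),
$$\mathcal R\le\sum_tg_t(w_t-q'_t)-9nT^2\,\mathbf 1\{\text{some test fails}\}+1. \tag{6}$$
The entries of $H_B$ lie in $[-1,1]$, so $|\langle H_B,E_t\vee S_{B,t}\rangle|\le2L$. Also $\rho m\le\sqrt s$ and $\gamma^2\le n$. Thus $|q'_t|\le4n\sqrt s\,L_0\le8nT$. If a test fails, (6) gives $\mathcal R\le1$.

Suppose no test fails. On each level, the inequality $xy\le x^2/(4\rho)+\rho y^2$, together with (5) and Lemma 4, gives
$$\sum_{B,c}\beta_{B,c}\langle U_c,S_B\rangle\le\frac s{2\rho}+\rho mQ+\rho m\gamma^2\sum_B\langle H_B,F_B\rangle .$$
Sum this over the levels. The left side becomes $\sum_{t\text{ light}}g_tw_t$, and by (3) the last term becomes $\sum_tg_tq'_t$. On each level the other two terms add up to $\sqrt{2smQ}$. Adding the heavy rounds by Lemma 5, we obtain from (6)
$$\mathcal R\le1+\Lambda\Big(\sqrt{2smQ}+2\gamma\sqrt{32\Lambda Tmn\sqrt s}\Big).$$
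Substituting $Q$ and using $\Lambda\ge7$ gives the theorem. ∎

**Corollary 6.** *There is a deterministic polynomial-time forecaster, given only $n$ and $T$, whose regret against every $(\gamma,m,s)$-comparator is*
$$O\Big(\gamma\Lambda^2\sqrt{T\min\{ns,\ m(n\sqrt s+s)\}}\Big).$$

*Proof.* The term $ns$ is the known memoryless rate; for completeness we derive it from Lemma 2. Assume $T\ge ns$, take $\Delta=\lceil T/(ns)\rceil$, and set $q'_t=0$. For each block $B$ use one test, with $v=\Delta$, in which each round of $B$ is labeled by its row run and its column run.

A block meets at most $n+L_0/\Delta\le3n$ runs of each kind. If no test fails, the argument of Lemma 5 gives $|\sum_{t\in B}g_t\langle U_c,E_t\rangle|\le3n\gamma\sqrt{2\Delta\Lambda}$. By (5) and (6), the regret is at most $1+12\gamma\Lambda^{3/2}\sqrt{Tns}$.

Now run both forecasters for all $(\gamma,m,s)$ on a geometric grid in $[1,\sqrt n]\times[1,T]^2$, and aggregate by exponential weights. This adds $O(\sqrt{T\ln\Lambda})$. ∎

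**Example 7.** Cut matrices have max-norm one, and the comparison matrices of rankings have max-norm $O(\log n)$ (Hazan et al., 2012). For max-cut and gambling with $s\le n^2$, the regret is therefore $\tilde O(\sqrt{Tn\min\{s,m\sqrt s\}})$. For collaborative filtering with matrices of max-norm $\gamma$, the same bound holds with an extra factor $\gamma$.

## 4. Lower bounds for polynomial-time forecasters

We use the hypergraphic planted clique conjecture (Zhang & Xia, 2018; Luo & Zhang, 2020), in the following weak form.

**Assumption (HPC).** Fix $k\ge3$ and $\delta\in(0,1/2)$. Under the null hypothesis, each $k$-subset of $\nu$ vertices is an edge independently with probability $1/2$. Under the alternative, a uniformly random set of $\lfloor\nu^{1/2-\delta}\rfloor$ vertices is then made a clique. For every randomized polynomial-time algorithm, the sum of the two error probabilities has a positive lower limit as $\nu\to\infty$.

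The lower bounds use the losses $\ell_t(p)=|p-o_t|=1-o_tp$, with outcomes $o_t\in\{\pm1\}$. The pool consists of rank-one sign matrices, which are the off-diagonal blocks of cuts on $2n$ vertices. The forecaster may be randomized and may know $n,m,s,T$.

**Theorem 8.** *Assume HPC. For every $\varepsilon\in(0,1/2)$ and every polynomial-time forecaster, the following holds for all large $n$. For all integers $2\le m\le s\le n^2$ and $n^2s\le T\le n^{1/\varepsilon}$, there are a sequence of entries and outcomes, and a comparator with at most $s$ segments drawn from at most $m$ rank-one sign matrices, such that*
$$\mathbb E\,\mathcal R\ge n^{-\varepsilon}\sqrt{Tn\min\{s,m\sqrt s\}}. \tag{7}$$

The proof turns the clique into one recurring regime and hides it among other regimes that we generate ourselves. A forecaster with small regret must learn a constant fraction of the regimes. By symmetry, it learns the planted one with constant probability. We use the Gaussianization of Ma & Wu (2015) and rotations in the manner of Brennan & Bresler (2020).

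*Proof.* **Parameters.** Put $a=\lceil2/\varepsilon\rceil$ and $\delta=\varepsilon/8$. Let $N$ be the largest power of two with $N^a\le n$, and let $b$ be the largest integer in $[0,2a]$ with $N^b\le s$. Set
$$n_1=N^a,\quad s_1=N^b,\quad M=\min\{\lfloor m/2\rfloor,\lfloor\sqrt{s_1}\rfloor\},\quad r=\Big\lfloor\frac T{n_1^2s_1}\Big\rfloor,\quad T_1=rn_1^2s_1 .$$
For large $n$ we have $n_1\ge2^{-a}n$, $s_1\ge sn^{-\varepsilon/2}$ and $T_1\ge T/2$. Implied constants below may depend on $\varepsilon$. It suffices to force the regret on an initial part of the game, because the later outcomes can be chosen to agree with the comparator.

If $b=0$, then $s\le n^{\varepsilon/2}$. Independent random outcomes spread evenly over the $n$ diagonal entries force static regret $\Omega(\sqrt{nT})$ by Khintchine's inequality, which implies (7).

Suppose now that (7) fails for infinitely many $n$. Some value $b\ge1$ occurs infinitely often; fix it. We construct a detector for HPC with $k=2a+b$ and $\nu=kN$.

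**A Gaussian box.** Split the vertices into $k$ parts of size $N$. The edges with one vertex in each part form an $s_1\times n_1\times n_1$ array of fair bits. Under the alternative, the array is overwritten with ones on a product set with side lengths $\kappa,\kappa',\kappa''$. With probability $1-o(1)$, every part contains at least a $1/(2k)$ fraction of the clique. Call the side lengths that can arise in this case *admissible*. They satisfy
$$\kappa=\Theta(s_1^{1/2-\delta}),\qquad\kappa',\kappa''=\Theta(n_1^{1/2-\delta}).$$

Let $\mu=1/(2\ln N)$. Let $\varphi$ be the standard normal density, and let $\varphi_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $[-\ln N,\ln N]$. For large $N$, $\varphi_1\le2\varphi$. Replace each one in the array by a sample from $\varphi_1$, and each zero by a sample from $2\varphi-\varphi_1$.

Under the null, the result consists of independent standard normals. Under the alternative, up to total variation $o(1)$, it is such an array plus $\mu$ times the indicator of the product set.

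A sample of $\mathcal N(\theta,1)$ can be *cloned* into $j$ independent samples of $\mathcal N(\theta/\sqrt j,1)$ without knowing $\theta$. To do so, append $j-1$ standard normals and apply an orthogonal matrix whose first column has all entries $1/\sqrt j$. Clone the array into $R=\lceil\ln N\rceil$ copies.

**The detector.** A *guess* consists of admissible side lengths and a tuple $(n,m,s,T)$ that leads to the given $N$ and $b$. There are polynomially many guesses. For a guess, let $J$ be the power of two in $[2M\kappa,4M\kappa)$. For large $N$ we have $J\le s_1$. Cut $[s_1]$ into $J$ *groups* of size $G=s_1/J$, and put
$$\lambda=\mu\sqrt{\frac{\kappa'\kappa''}{Rr}},\qquad\Gamma=r\lambda\kappa n_1\sqrt G .$$
Then
$$\frac{\Gamma^2}{T_1}=\frac{\mu^2\kappa^2\kappa'\kappa''}{RJ}=\Omega\Big(\frac{(n_1^2s_1)^{1/2-\delta}}{M\ln^3N}\Big). \tag{8}$$
Since $M\le\sqrt{s_1}$ and $(n_1^2s_1)^\delta\le n_1^{\varepsilon/2}$, this has two consequences for large $N$. First, $\Gamma^2/T_1\ge\sqrt{n_1}$. Second, $M\Gamma/25$ exceeds the right side of (7).

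For each guess and each copy, perform the following trial with fresh randomness.

1. Permute the first index at random, and apply a normalized Hadamard matrix within each group. Apply independent Haar orthogonal matrices to the other two indices.
2. Clone each cell $(e,i,j)$ into $r$ values, each assigned to a round with entry $(i,j)$. Order the rounds by $e$. This gives values $y_1,\dots,y_{T_1}$, arranged in $s_1$ segments.
3. Generate $M-1$ independent *signals* $z^2,\dots,z^M$. In the rounds of cell $(e,i,j)$, signal $c$ takes the value $z^c_t=\lambda\,\sigma_c(e)\,x_c(i)\,x'_c(j)$. Here $x_c,x'_c$ are independent uniform unit vectors, and $\sigma_c$ is the groupwise Hadamard transform of the indicator of an independent uniform $\kappa$-subset of $[s_1]$.
4. Run the forecaster on the outcomes $o_t=\operatorname{sign}(y_t+\sum_{c\ge2}z_t^c)$. Accept if $\sum_tp_ty_t\ge\Gamma/64$.

The detector reports a clique if any trial accepts.

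Under the null, the $y_t$ are independent standard normals, and $y_t$ is independent of $p_t$ and of the past. Since $|p_t|\le1$, the Chernoff bound shows that a trial accepts with probability at most $\exp(-\Gamma^2/(8192\,T_1))$. By (8) and a union bound, the detector errs with probability $o(1)$.

**The alternative.** Condition on the clique. Consider a guess with the true side lengths and with parameters for which (7) fails. Its $R$ trials are independent. In each, $y_t=z^1_t+\xi_t$, where $z^1$ is a further independent signal with the law in step 3, and the $\xi_t$ are independent standard normals. Thus $o_t=\operatorname{sign}(z_t+\xi_t)$ with $z_t=\sum_{c\le M}z^c_t$. Since $\|\sigma_c\|_1\le\kappa\sqrt G$,
$$\sum_t|z^c_t|\le\Gamma\qquad\text{for every }c. \tag{9}$$

Take the pool $\{\pm\operatorname{sign}(x_c)\operatorname{sign}(x'_c)^\top:c\le M\}$. In each segment, let the comparator use the member maximizing $\sum_t z_tw_t$ over that segment. This maximum is nonnegative.

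Call one of the $M\kappa$ sampled points of $[s_1]$ *isolated* if no other sampled point lies in its group. Each point is isolated with probability at least $1-M\kappa/J\ge1/2$. The group of an isolated point of signal $c$ contributes $r\lambda\sqrt G\,\|x_c\|_1\|x'_c\|_1$. As $\mathbb E\|x_c\|_1\ge\sqrt{n_1}/2$,
$$\mathbb E\sum_tz_tw_t\ge M\Gamma/8. \tag{10}$$

A given group contains $j$ or more sampled points with probability at most $\binom{M\kappa}{j}J^{-j}\le2^{-j}$. So, with probability $1-o(1)$, every group contains at most $\ln^2N$ points, and all coordinates of all $x_c,x'_c$ are at most $\ln N/\sqrt{n_1}$ in absolute value. Since $\lambda=O(\sqrt{n_1})$, it follows that $\max_t|z_t|\to0$ in probability.

Given the signals and the past, $o_t$ has mean $h(z_t)$, where $h(z)=2\int_0^z\varphi$. This function satisfies $|h(z)-\sqrt{2/\pi}\,z|\le|z|\min\{1,z^2\}$. With (9), the expected regret over the $T_1$ rounds is therefore
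$$\mathbb E\sum_to_t(w_t-p_t)=\sqrt{2/\pi}\;\mathbb E\sum_tz_t(w_t-p_t)+o(M\Gamma).$$
Because (7) fails, the left side is at most $M\Gamma/25$. By (10), $\mathbb E\sum_tz_tp_t\ge M\Gamma/16$ for large $N$.

The signals are exchangeable, and the forecaster depends on them only through their sum. Hence $\mathbb E\sum_tz^1_tp_t\ge\Gamma/16$. By (9), this sum is at least $\Gamma/32$ with probability at least $1/32$. As under the null, $|\sum_t\xi_tp_t|\le\Gamma/64$ with probability $1-o(1)$.

Each of the $R$ trials thus accepts with probability at least $1/32-o(1)$, and the detector reports a clique with probability $1-o(1)$. This contradicts HPC. ∎

The theorem also holds for gambling. For sign vectors $u,v$, the matrix $W(i,j)=\frac12(1+u_i-v_j+u_iv_j)$ is the comparison matrix of a ranking of the rows and columns together. The ranking lists the rows with $u_i=1$, then the columns with $v_j=1$, then the other rows, then the other columns. Its reversal gives $-W$. With $u=\operatorname{sign}(x_c)$ and $v=\operatorname{sign}(x'_c)$, symmetry gives $\mathbb E\langle W,x_cx_c'^\top\rangle=\frac12\mathbb E\|x_c\|_1\|x'_c\|_1$. So (10) holds with half the constant, and the proof goes through with halved thresholds.

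### 4.1. Short horizons

Theorem 8 uses enough rounds to show every entry in every segment. For two regimes this restriction can be removed, assuming that the known threshold for refuting random XOR formulas is optimal (see Barak & Moitra, 2016).

**Assumption (XOR).** Fix $k\ge3$ and $\delta\in(0,1/2)$. Consider systems of $K=\lfloor N^{k(1/2-\delta)}\rfloor$ equations $x_{v_1}\cdots x_{v_k}=\pm1$ in $N$ sign variables. No randomized polynomial-time algorithm does both of the following for infinitely many $N$, each with probability at least $2/3$: accept any system in which $3/4$ of the equations can be satisfied, and reject a uniformly random system.

**Theorem 9.** *Assume XOR. For $m=2$, the conclusion of Theorem 8 holds for all $n\sqrt s\le T\le n^{1/\varepsilon}$.*

*Proof.* Choose $a,b,k,N,\delta$ as before, treating $b=0$ in the same way. Then $K\le T$. Let $r$ be the largest odd integer at most $T/K$, and let $c_r\ge\sqrt{r/2}$ be the expected absolute value of a sum of $r$ random signs. For large $n$, $c_rK/4$ exceeds the right side of (7).

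Sort the equations by their first $b$ indices. Read the next $a$ indices as a row and the last $a$ as a column. Play each equation for $r$ rounds, with uniform outcomes conditioned on their majority being its right side.

An assignment satisfying $3/4$ of the equations defines a comparator with at most $s$ segments and pool $\{\pm x^{\otimes a}(x^{\otimes a})^\top\}$, for which $\mathbb E\sum_to_tw_t\ge c_rK/2$. If (7) fails, then $\mathbb E\sum_to_tp_t\ge c_rK/4$. By Chebyshev's inequality, the average of $\sum_to_tp_t$ over $T^2$ independent simulations exceeds $c_rK/8$ with probability $1-o(1)$.

For a random system, the outcomes within each simulation are independent signs. Each $\sum_to_tp_t$ is then subgaussian with variance proxy $rK$, and by Jensen's inequality so is the average. It exceeds $c_rK/8$ with probability at most $e^{-K/256}$. Trying all polynomially many tuples $(n,s,T)$ gives an algorithm that contradicts XOR. ∎

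## 5. Conclusion

We gave a polynomial-time matrix forecaster with long-term memory. For $s\le n^2$, each recurring matrix costs it $n\sqrt s$ under the square root, whereas an inefficient forecaster pays $n$. Under the stated hardness assumptions, the better of this method and forgetting is optimal for cuts and rankings, up to a factor $n^\varepsilon$. For large pools, the efficient rate remains open when $T<n^2s$ or $s>n^2$. The algorithm manipulates matrices of high polynomial dimension, and we have not tried to make it practical.

## References

J. Abascal, V. Guruswami, and P. K. Kothari. Strongly refuting all semi-random Boolean CSPs. In *SODA*, 2021.

A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 3:363–396, 2002.

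M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020.

N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). In *NIPS*, 2012.

P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

A. Coja-Oghlan, A. Goerdt, and A. Lanka. Strong refutation heuristics for random $k$-SAT. *Combinatorics, Probability and Computing*, 16(1), 2007.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. In *COLT*, 2018.

A. György and Cs. Szepesvári. Shifting regret, mirror descent, and matrices. In *ICML*, 2016.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

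M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. In *NeurIPS*, 2020.

J. Lei, A. R. Zhang, and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. *Annals of Statistics*, 52(5), 2024.

Y. Luo and A. R. Zhang. Open problem: Average-case hardness of hypergraphic planted clique detection. In *COLT*, 2020.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43(3), 2015.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

A. Zhang and D. Xia. Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory*, 64(11), 2018.
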